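# What the null level of the inter-scale contrast certifies: two-scale rigidity, integer blind spots, and a sharp detectability law

Claude

*Autonomous unpublished manuscript*

## Abstract

The inter-scale contrast $M$ of Mwanza Lubukayi and Kabanga Ntolo compares Gaussian-weighted local variances at two scales $\sigma_S<\sigma_L$. It takes a known value $M_0$ under complete spatial randomness (CSR). We ask which other intensities have $M\equiv M_0$, and show that the answer depends on the arithmetic of $p=(\sigma_L/\sigma_S)^2$.

First, a rigidity theorem: if $p$ is irrational, a measure of polynomial growth with $M=M_0$ on an open set is uniform on an affine subspace.

Second, exact blind spots: if $p$ is an integer, there are periodic intensities with $M\equiv M_0$. They include faint ripples and arbitrarily sharp arrays of clusters, filaments and walls.

Third, a detectability law: for every non-integer $p$, in every dimension, the smallest response of $M$ to a bounded inhomogeneity of size $\varepsilon$ is
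$$\exp\Big\{-(1+o(1))\,\frac{p-1}{\log p}\,\log^2\frac1\varepsilon\Big\}.$$

Thus, near the uniform intensity, the null level identifies it if and only if $p$ is not an integer. Even then the signal can be smaller than every power of $\varepsilon$. A third scale restores a response of order at least $\varepsilon^2$.

**Keywords:** spatial point processes; complete spatial randomness; identifiability; scale space; empirical Bayes; asymptotics beyond all orders.

## 1 Introduction

### 1.1 The converse of a null level

Let $V_\sigma(x)$ be the total variance of an intensity measure seen through a Gaussian window of width $\sigma$ centred at $x$. Mwanza Lubukayi and Kabanga Ntolo [1] test CSR by comparing
$$M(x)=\tanh\Big[\frac12\log\frac{V_{\sigma_L}(x)}{V_{\sigma_S}(x)}\Big]\qquad\text{with}\qquad M_0=\tanh\log\frac{\sigma_L}{\sigma_S}.$$

The power of this test depends on two questions. Does $M\equiv M_0$ force uniformity? If it does, how far must a given inhomogeneity move $M$?

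Proposition 3.2 of [1] notes that harmonic perturbations of the log-intensity are missed to first order. Bounded harmonic functions are constant, so one might expect every bounded inhomogeneity to be seen. That expectation fails for the scale ratios 3 and 4 used in the experiments of [1].

### 1.2 This paper

Sampling laws and simultaneous thresholds for multi-scale local statistics are developed in [2]. Whether a summary statistic identifies the Poisson model has been studied for the $K$-function [3], the $J$-function [4] and projections [5]. Those works concern interaction between points, whereas ours concerns the intensity. In empirical Bayes, Liu [6] studies a different condition linking noise levels, namely a common proximal penalty for the posterior means. The nearest classical analogues of our results are the linear two-radius theorems [7], in which two radii suffice unless their ratio lies in an exceptional set.

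Several tools come from elsewhere. The map of Section 4 is a form of the renormalization recursion for Dyson's hierarchical model [8]. Lemma 4.2 is a bifurcation from a simple eigenvalue [9]. The limiting equation of Appendix A is the $p$-adic string equation [10]. For integer $p$, its exponential series solution is due to Moeller and Zwiebach [11], and Vladimirov [12] studied zeros of solutions through the heat equation. We follow Segur and Kruskal [13] in finding an exponentially small obstruction by passing to a limit problem in the complex domain.

Our contributions are the following.

1. **Two-scale rigidity** (Theorem 3.1). For irrational $p$ we list all measures with $M\equiv M_0$.
2. **Integer blind spots** (Theorem 4.1). For every integer $p\ge2$ we construct exactly invisible structures of every dimension $m<d$.
3. **Detectability law** (Theorem 5.1). For every $p>1$ we determine the worst-case response of $M$ near CSR, with the sharp constant. This is the main result.
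4. **Choice of scales** (Section 6). We deduce when the test is consistent and show that three scales give polynomial sensitivity.

## 2 The contrast as an equation

Let $\lambda$ be a non-negative Radon measure on $\mathbb R^d$ whose support has at least two points. Let $K_\sigma$ be the $N(0,\sigma^2I)$ density and $L(\cdot,\sigma)=K_\sigma*\lambda$. We assume that $L(\cdot,\sigma_L)$ is finite everywhere. The probability measure
$$\pi_{\sigma,x}(dy)=K_\sigma(x-y)\lambda(dy)/L(x,\sigma)$$
has mean $\mu_\sigma(x)$ and covariance $\Sigma_\sigma(x)$, and $V_\sigma=\operatorname{tr}\Sigma_\sigma>0$. The Tweedie–Miyasawa identities [14] read
$$\mu_\sigma(x)-x=\sigma^2\nabla\log L,\qquad \Sigma_\sigma=\sigma^2I+\sigma^4\nabla^2\log L. \tag{1}$$

### 2.1 Blind measures

We choose units with $\sigma_S=1$, and write $P_s$ for convolution with $K_{\sqrt s}$. Set
$$p=\sigma_L^2,\qquad t=p-1,\qquad u=P_1\lambda,\qquad v=P_p\lambda=P_tu,\qquad H=p\log v-\log u .$$
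Both $u$ and $v$ extend to entire functions on $\mathbb C^d$, and
$$|u(x+iy)|\le u(x)\,e^{|y|^2/2}. \tag{2}$$
Taking traces in (1) gives
$$\Delta H=V_{\sigma_L}/p-V_{\sigma_S}. \tag{3}$$

Call $\lambda$ **blind** if $M\equiv M_0$.

**Proposition 2.1.** The following are equivalent: $M=M_0$ on a non-empty open set; $\lambda$ is blind; $H$ is harmonic on $\mathbb R^d$.

**Proof.** The equality $M(x)=M_0$ says that the right side of (3) vanishes at $x$, and $\Delta H$ is real-analytic. ∎

### 2.2 The resonant frequency

For $\lambda=(1+\alpha\cos\kappa x_1)\,dx$, expansion in $\alpha$ gives
$$\Delta H=\alpha\kappa^2e^{-\kappa^2/2}\big(1-pe^{-t\kappa^2/2}\big)\cos\kappa x_1+O(\alpha^2).$$
The first-order term vanishes at
$$\kappa=k:=\Big(\frac{2\log p}{p-1}\Big)^{1/2}. \tag{4}$$
Every pair of scales therefore has a bounded first-order blind spot. The question is whether higher harmonics can make it exact.

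We write $\chi(D)$ for the Fourier multiplier with symbol $\chi$, and $\|\cdot\|_\infty$ for the supremum over $\mathbb R^d$. The tube $\{z\in\mathbb C^d:|\operatorname{Im}z|\le h\}$ is denoted $T_h$. We use the three-lines theorem in this form: if $F$ is bounded and holomorphic on a tube, then $y\mapsto\log\sup_x|F(x+iy)|$ is convex.

## 3 Rigidity at irrational ratios

**Theorem 3.1 (Two-scale rigidity).** Let $p$ be irrational. Then $\lambda$ is blind if and only if it is carried by an affine subspace of some dimension $m\ge1$ and, in suitable orthonormal coordinates on that subspace, has density
$$c\exp\Big(\beta\cdot y-\frac12\sum_{i=1}^m\alpha_iy_i^2\Big),\qquad \alpha_i>-\frac1p,\qquad \sum_{i=1}^m\frac{\alpha_i}{(1+\alpha_i)(1+p\alpha_i)}=0. \tag{5}$$
In particular, a blind measure of polynomial growth is uniform on an affine subspace.

**Proof.** Let $\lambda$ be blind. The harmonic function $H$ extends to an entire function. The identity
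$$v\nabla u-pu\nabla v+uv\nabla H=0$$
therefore extends from $\mathbb R^d$ to $\mathbb C^d$. Restrict it to any complex line through $0$. Comparing residues of logarithmic derivatives shows that, at every point of the line, the order of vanishing of $u$ is $p$ times that of $v$. Since $p$ is irrational, both orders are zero. Hence $u$ has no zero in $\mathbb C^d$.

Since $p>1$, we have $-|x-y|^2/2+|y|^2/(2p)\le C|x|^2$. This gives $u(x)\le Cv(0)e^{C|x|^2}$. By (2), the entire function $\log u$ has real part at most $C(1+|z|^2)$, so it is a polynomial of degree at most two.

The characteristic function of $\pi_{\sigma,x}$ is
$$\hat\pi_{\sigma,x}(\xi)=e^{i\xi\cdot x-\sigma^2|\xi|^2/2}\,\frac{L(x+i\sigma^2\xi,\sigma)}{L(x,\sigma)}. \tag{6}$$
Thus $\pi_{1,0}$ is a possibly degenerate Gaussian law, and $\lambda$ has a density of the stated form on an affine subspace. Finiteness of $v$ gives $\alpha_i>-1/p$.

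For any density of this form,
$$V_\sigma/\sigma^2=\sum_i(1+\sigma^2\alpha_i)^{-1}.$$
These values agree at $\sigma^2=1$ and $\sigma^2=p$ exactly when the last condition in (5) holds. This proves both directions.

Polynomial growth forces $\alpha_i\ge0$ for all $i$. Then (5) gives $\alpha_i=0$, and polynomial growth gives $\beta=0$. ∎

The saddles in (5) are the exact counterpart of the harmonic blind spot of [1].

The theorem also bears on dimension estimation. Suppose that $\lambda$ has polynomial growth and that $V_\sigma/\sigma^2$ agrees, on an open set, at two scales with irrational $p$. Then the common value is an integer $m$, and $\lambda$ is uniform on an $m$-plane.

## 4 Exact blind spots at integer ratios

**Theorem 4.1 (Integer blind spots).** Let $p\ge2$ be an integer.

1. For every small $\alpha>0$ there is a blind periodic density $1+\alpha\cos\kappa x_1+O(\alpha^2)$, with $\kappa=k+O(\alpha)$.
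2. Let $0\le m<d$. For every large $\Lambda$ there is a blind real-analytic density invariant under $\Gamma=\mathbb R^m\times\Lambda\mathbb Z^{d-m}$. Its mean squared distance to $\Gamma$ over a period is at most $e^{-c\Lambda^2}$, where $c=c(p)>0$.

In both cases $H$ is constant. Hence the whole fields $\mu_\sigma$ and $\Sigma_\sigma/\sigma^2$ coincide at the two scales.

### 4.1 An averaging map

For $y=(y_1,\dots,y_p)\in(\mathbb R^d)^p$ with average $\bar y$,
$$\prod_{i=1}^pe^{-|x-y_i|^2/(2p)}=e^{-|x-\bar y|^2/2}\,W(y),$$
where
$$W(y)=\exp\Big(-\frac1{2p}\sum_i|y_i-\bar y|^2\Big)=\exp\Big(-\frac1{2p^2}\sum_{i<j}|y_i-y_j|^2\Big).$$
Let $\mathcal T\lambda$ be the image of $W\lambda^{\otimes p}$ under $y\mapsto\bar y$, multiplied by the constant for which Lebesgue measure is fixed. Then
$$(P_p\lambda)^p=P_1\mathcal T\lambda .$$
So $H$ is constant whenever $\mathcal T\lambda$ is a multiple of $\lambda$.

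On densities, with $Z_1,\dots,Z_p$ independent standard normal vectors,
$$\mathcal T\lambda(x)=\mathbb E\prod_{i=1}^p\lambda\big(x+\sqrt p\,(Z_i-\bar Z)\big). \tag{7}$$
The linearization of (7) at the density $1$ is $pP_t$.

### 4.2 Weak modulations

For $r\ge1$, let $\mathcal A_r$ be the Banach algebra of real even functions $\varphi(\theta)=\sum_n\varphi_ne^{in\theta}$ with norm
$$\|\varphi\|_{(r)}=\sum_n|\varphi_n|r^{|n|}.$$
We put $\theta=\kappa x_1$, so that $P_t$ multiplies $\varphi_n$ by $e^{-t\kappa^2n^2/2}$. Consider the equation
$$(I-pP_t)\varphi=\mathcal N(\varphi) \tag{8}$$
with either of the nonlinearities
$$\mathcal N_1(\varphi)=P_t\big[(1+\varphi)^p-1-p\varphi\big],\qquad \mathcal N_2(\varphi)=\mathcal T(1+\varphi)-1-pP_t\varphi .$$
The first is defined for all real $p>1$, and the second for integer $p$.

**Lemma 4.2.** There is $\eta_0\in(0,1/4)$ with the following property. For every small $\alpha>0$, equation (8) has a solution $\varphi=\alpha\cos\theta+\psi$ at some $\kappa=k+O(\alpha)$, with
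$$\psi_{\pm1}=0,\qquad \|\psi\|_{(1)}=O(\alpha^2),\qquad \|\varphi\|_{(\eta_0/\alpha)}\le2\eta_0 .$$

**Proof.** The norms are submultiplicative and invariant under translation. Hence $\mathcal N$ has Lipschitz constant at most $C\rho$ on the ball of radius $\rho\le1/2$, uniformly in $r$ and $\kappa$. Also $\mathcal N(0)=0$. For $\kappa$ near $k$, the operator $I-pP_t$ has a uniformly bounded inverse on the modes $n\ne\pm1$.

Let $\Pi$ be the projection on those modes. If $\eta_0$ is small and $1\le r\le\eta_0/\alpha$, then
$$\psi\mapsto(I-pP_t)^{-1}\Pi\,\mathcal N(\alpha\cos\theta+\psi)$$
is a contraction of the ball $\|\psi\|_{(r)}\le\eta_0$. By uniqueness at $r=1$, the fixed point does not depend on $r$. It is continuous in $\kappa$ and satisfies $\|\psi\|_{(1)}=O(\alpha^2)$.

The modes $\pm1$ of (8) give a continuous scalar equation
$$\alpha\big(1-pe^{-t\kappa^2/2}\big)=O(\alpha^2).$$
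The bracket has a simple zero at $k$. The intermediate value theorem gives a solution $\kappa=k+O(\alpha)$. ∎

With $\mathcal N_2$, equation (8) says that $\mathcal T(1+\varphi)=1+\varphi$. This proves part 1 of Theorem 4.1.

### 4.3 Clusters, filaments and walls

**Proof of Theorem 4.1, part 2.** A product with Lebesgue measure on $\mathbb R^m$ leaves $u$ and $v$ unchanged as functions of the other coordinates. We may therefore assume $m=0$.

Identify periodic measures with measures on the torus $\mathbb R^d/\Lambda\mathbb Z^d$. Let $\mathcal K$ be the set of even probability measures on the torus whose mean squared distance to $0$ is at most $w^2$. This set is convex and weakly compact.

Lift $\lambda\in\mathcal K$ to a symmetric law on $[-\Lambda/2,\Lambda/2]^d$, and let $Y_1,\dots,Y_p$ be independent with that law. For a continuous periodic function $\phi$, up to a fixed constant,
$$\int\phi\,d\mathcal T\lambda=\sum_{n\in(\mathbb Z^d)^p,\ n_1=0}\mathbb E\big[W(Y+\Lambda n)\,\phi(\bar Y+\Lambda\bar n)\big].$$
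The sum over $n$ is a continuous periodic function of $Y$, so $\mathcal T$ is weakly continuous. It also preserves evenness.

The term $n=0$ has mass at least $1-w^2/2$. Its second moment is at most $\mathbb E|\bar Y|^2\le w^2/p$.

For the other terms, note that $\sum_nW(Y+\Lambda n)^{1/2}\le C$, uniformly in $Y$ and $\Lambda\ge1$. Suppose that at most one $Y_i$ has $|Y_i|>\Lambda/4$. Then, for each $n\ne0$, two of the points $Y_i+\Lambda n_i$ are at least $\Lambda/4$ apart. Hence $W^{1/2}\le e^{-2c\Lambda^2}$ with $c=1/(128p^2)$. The event that two of the $Y_i$ exceed $\Lambda/4$ in norm has probability at most $Cw^4/\Lambda^4$.

Squared distances on the torus are at most $d\Lambda^2/4$. The second moment of the normalized measure $\mathcal T\lambda$ is therefore at most
$$\frac{w^2/p+C\Lambda^2e^{-2c\Lambda^2}+Cw^4}{1-w^2/2}.$$
For $w^2=e^{-c\Lambda^2}$ and large $\Lambda$, this is at most $w^2$. The Schauder–Tychonoff theorem gives $\lambda\in\mathcal K$ with $\mathcal T\lambda$ proportional to $\lambda$.

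It remains to prove analyticity. Put $\omega(\xi)=\sup_x|\hat\pi_{\sqrt p,x}(\xi)|$. Since $u$ is proportional to $v^p$, formula (6) gives
$$|\hat\pi_{1,x}(p\xi)|=|\hat\pi_{\sqrt p,x}(\xi)|^p.$$
By the semigroup property, $\pi_{\sqrt p,x}$ is a mixture of the laws $\pi_{1,x'}$. Hence $\omega(p\xi)\le\omega(\xi)^p$.

By periodicity, the laws $\pi_{\sqrt p,x}$ have uniformly positive definite covariances and bounded third central moments. So $\omega(\xi)\le1-c'|\xi|^2$ near $0$. Iterating the previous inequality gives $\omega(\xi)\le Ce^{-c''|\xi|}$. Thus $\pi_{\sqrt p,0}$ has a real-analytic density, and so does $\lambda$. ∎

## 5 The detectability law

Fix $B>1$. Let $\mathcal C_B$ be the class of measures with
$$\sup_xL(x,\sigma_S)\le B\inf_xL(x,\sigma_S).$$
No density or periodicity is assumed. We measure inhomogeneity by the mean shift, and response by the contrast:
$$\varepsilon(\lambda)=\sup_x\frac{|\mu_{\sigma_S}(x)-x|}{\sigma_S},\qquad \delta(\lambda)=\sup_x|M(x)-M_0|.$$
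By (1), $\varepsilon(\lambda)=0$ exactly when $\lambda$ is uniform on $\mathbb R^d$. The worst-case response is
$$\delta^*(\varepsilon)=\inf\{\delta(\lambda):\lambda\in\mathcal C_B,\ \varepsilon\le\varepsilon(\lambda)\le2\varepsilon\}.$$

**Theorem 5.1 (Detectability law).** Let $d\ge1$, $B>1$ and $p>1$. If $p$ is an integer, then $\delta^*(\varepsilon)=0$ for all small $\varepsilon$. Otherwise
$$\lim_{\varepsilon\to0}\frac{\log(1/\delta^*(\varepsilon))}{\log^2(1/\varepsilon)}=\frac{p-1}{\log p}. \tag{9}$$

The constant in (9) equals $2/k^2$. It depends on neither $d$ nor $B$.

### 5.1 Almost invisible intensities

The integer case follows from Theorem 4.1, since the densities in part 1 have $\varepsilon(\lambda)\sim ke^{-k^2/2}\alpha$.

**Proof of the upper bound on $\delta^*$.** Apply Lemma 4.2 with $\mathcal N_1$. Then $v_*=1+\varphi$ and $u_*=v_*^p$ satisfy $v_*=P_tu_*$. Put $r=\eta_0/\alpha$. The Fourier coefficients $c_n$ of $u_*$ satisfy
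$$|c_n|\le Cr^{-|n|},\qquad c_0=1+O(\alpha^2),\qquad c_{\pm1}=\tfrac12\alpha e^{t\kappa^2/2}.$$

Fix $\gamma\in(0,1)$ and let $J=\lfloor2(1-\gamma)\kappa^{-2}\log r\rfloor$. Define
$$\lambda(x)=\sum_{|n|\le J}c_ne^{\kappa^2n^2/2}e^{in\kappa x_1}.$$
The $n$-th term is at most $Cr^{-\gamma|n|}$ in modulus. So $\lambda\to1$ uniformly as $\alpha\to0$. In particular, $\lambda$ is positive and belongs to $\mathcal C_B$ for small $\alpha$.

The function $u=P_1\lambda$ is the partial Fourier sum of $u_*$. Hence $\varepsilon(\lambda)\sim pk\alpha$, and both $u-u_*$ and $v-v_*$ are $O(J^2r^{-J})$ in $C^2$. We have $p\log v_*-\log u_*=0$, and $V_{\sigma_S}\to d$ uniformly. So (3) gives
$$\delta(\lambda)\le CJ^2r^{-J}=\exp\Big\{-(1-\gamma+o(1))\frac2{k^2}\log^2\frac1\alpha\Big\}.$$
Take $\alpha=3\varepsilon/(2pk)$, and then let $\gamma\to0$. ∎

### 5.2 The obstruction

The lower bound uses two lemmas. In the first we normalize $\lambda\in\mathcal C_B$ so that $1\le u\le B$, and put $q=\nabla u/u$. Then $\|q\|_\infty=\varepsilon(\lambda)$.

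**Lemma 5.2 (Linearization).** With $\varepsilon=\varepsilon(\lambda)$, $\delta=\delta(\lambda)$ and $C=C(d,p,B)$,
$$\|\Delta H\|_\infty\le C\delta,\qquad \|\nabla H\|_\infty\le C\sqrt\delta,\qquad \|(I-pP_t)q\|_\infty\le C(\varepsilon^2+\sqrt\delta).$$

**Proof.** By (2) and Cauchy's estimates, the derivatives of $\log u$ and $\log v$ of order at most two are bounded. The first estimate then follows from (3). The second follows from the standard interpolation inequality $\|\nabla H\|_\infty^2\le C\|H\|_\infty\|\Delta H\|_\infty$.

For the third, we record an estimate that also holds off the real space. Suppose that $u\neq0$ and $|\nabla u/u|\le\rho$ on a plane $\mathbb R^d+iy$, with $\rho$ small. On that plane,
$$u(z+\sqrt tZ)=u(z)e^A,\qquad |A|\le\rho\sqrt t\,|Z|.$$
Averaging over a standard normal vector $Z$ gives
$$\frac{P_tu}{u}=1+O(\rho),\qquad \frac{\nabla P_tu}{P_tu}=P_t\Big(\frac{\nabla u}{u}\Big)+O(\rho^2), \tag{10}$$
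with constants depending only on $d$ and $p$.

For small $\varepsilon$, (10) yields $\nabla H=pP_tq-q+O(\varepsilon^2)$, which proves the third estimate. For $\varepsilon$ bounded away from zero that estimate is trivial. ∎

The arithmetic of $p$ enters through the second lemma.

**Lemma 5.3 (Integrality).** Let $p>1$, and let $f=\sum f_n\zeta^n$ and $F=\sum F_n\zeta^n$ be non-constant entire functions. Suppose that
$$f(0)=F(0)=1,\qquad F=f^p\ \text{near }0,\qquad F_n=p^{n^2}f_n\ \text{for all }n.$$
Then $p$ is an integer.

Lemma 5.3 is proved in Appendix A. Appendix B completes the proof of Theorem 5.1. It shows that measures with a smaller response than (9) allows would produce such a pair $f,F$, after continuation to an imaginary distance of at most about $k^{-1}\log(1/\varepsilon)$.

## 6 Choosing the scales

### 6.1 Two scales

Let $\widehat M_n$ be the contrast computed from a Poisson process of intensity $n\lambda$. Fix a closed ball $\mathcal W$ and a constant $c>0$. Consider the test that rejects when
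$$\sup_{\mathcal W}|\widehat M_n-M_0|>cn^{-1/2}.$$

**Corollary 6.1 (Consistency).** If $p$ is irrational, the power tends to one for every $\lambda$ of polynomial growth that is not uniform on an affine subspace. If $p$ is an integer, the upper limit of the power is less than one for each intensity of Theorem 4.1.

**Proof.** In the first case, Proposition 2.1 and Theorem 3.1 give a point $x\in\mathcal W$ with $M(x)\ne M_0$. By the law of large numbers, $\widehat M_n(x)\to M(x)$ in probability.

In the second case, write the process as a sum of $n$ independent copies. Apply the central limit theorem to the two smoothed fields in a Sobolev Hilbert space embedded in $C^2(\mathcal W)$. By (1) and the delta method, $\sqrt n(\widehat M_n-M_0)$ converges in $C(\mathcal W)$ to a centred Gaussian field. Such a field gives positive probability to every ball about $0$. ∎

On a scale grid that divides the octave into equal parts, $p$ is a rational power of $2$. It is then either irrational or an integer, so Theorems 3.1 and 4.1 decide every pair of scales. On the candidate grid of [1], scales $j$ steps apart have $p=2^{4j/5}$. Bounded non-constant blind densities exist exactly when $5$ divides $j$.

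The experiments of [1] use $p=9$ on the unit square and $p=16$ on the seismic catalogue. By (4), the resonant wavelengths are about $0.25$ and $83$ km respectively.

### 6.2 Three scales

**Proposition 6.2 (Polynomial sensitivity).** Fix $\sigma_S<\sigma_L<\sigma_L'$. Let $\delta,\delta'$ be the responses for the pairs $(\sigma_S,\sigma_L)$ and $(\sigma_S,\sigma_L')$, with variance ratios $p,p'$. There is $c>0$ such that
$$\max\{\delta(\lambda),\delta'(\lambda)\}\ge c\,\varepsilon(\lambda)^2$$
for all $\lambda\in\mathcal C_B$ with $\varepsilon(\lambda)\le c$. If $p$ or $p'$ is irrational, the inequality holds on all of $\mathcal C_B$.

**Proof.** The frequency (4) is strictly decreasing in $p$. So the symbols of $I-pP_{p-1}$ and $I-p'P_{p'-1}$ vanish on disjoint spheres.

Choose a compactly supported smooth function $\chi$ equal to $1$ near the first sphere and to $0$ near the second. Divide $1-\chi$ by the first symbol and $\chi$ by the second. Each quotient is a constant plus a Schwartz function, and hence a bounded multiplier on $L^\infty$. Lemma 5.2 gives
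$$\varepsilon\le C\big(\varepsilon^2+\sqrt\delta+\sqrt{\delta'}\big),$$
which proves the first claim.

Now let $p$ be irrational; the case of $p'$ is the same. Since $\varepsilon(\lambda)$ is bounded on $\mathcal C_B$, it suffices to show that $\delta(\lambda_n)\to0$ implies $\varepsilon(\lambda_n)\to0$.

Normalize each $\lambda_n$, and translate it so that $|q_n(0)|\ge\varepsilon(\lambda_n)/2$. Masses of unit balls are uniformly bounded. So every subsequence has a vaguely convergent further subsequence, along which $u_n$, $v_n$ and their derivatives converge locally uniformly. The limit is blind, has polynomial growth, and satisfies $1\le u\le B$. By Theorem 3.1 it is uniform on $\mathbb R^d$. Hence $q_n(0)\to0$. ∎

The exponent $2$ is optimal. The slow modulations $1+\alpha\cos(x_1/\Lambda)$, with $\alpha$ small and fixed, have $\varepsilon\asymp\Lambda^{-1}$ and $\delta,\delta'=O(\Lambda^{-2})$.

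## 7 Limitations

One case of the classification remains open. For rational non-integer $p$, Theorem 5.1 excludes non-uniform blind measures in $\mathcal C_B$ with small $\varepsilon(\lambda)$. We have not excluded those of large amplitude.

All results concern the untruncated Gaussian kernel on $\mathbb R^d$. Truncation and edge effects perturb the exact identities. The alternatives considered are inhomogeneous intensities, and interaction between points is not treated.

The lower bound in Theorem 5.1 uses compactness, so we obtain no explicit rate of convergence in (9).

## 8 Conclusion

What the level $M_0$ certifies depends on the variance ratio. At irrational ratios it forces a measure of polynomial growth to be flat. At integer ratios it is shared by arbitrarily sharp clusters, filaments and walls. At every ratio, some modulations of size $\varepsilon$ move the contrast by less than any power of $\varepsilon$. Three scales, with one irrational variance ratio, remove both defects for intensities bounded above and below.

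## Appendix A. Proof of Lemma 5.3

Suppose that $p$ is not an integer. Recall that $t=p-1$ and $p=e^{tk^2/2}$.

**Step 1: normalization.** For $n\ge2$, comparing coefficients in $F=f^p$ shows that $(p^{n^2}-p)f_n$ is a real polynomial in $f_1,\dots,f_{n-1}$ without constant term. Since $f$ is not constant, $f_1\ne0$. After rescaling $\zeta$, we may assume that $f_1=-1$. All coefficients are then real.

The identity $fF'=pf'F$ holds on $\mathbb C$. Hence $|F|=|f|^p$, and at every point the order of vanishing of $F$ is $p$ times that of $f$.

**Step 2: growth.** Suppose that $|f_n|\le Ce^{-\tau k^2n^2/2}$ for some $\tau>0$. This holds with $\tau=t$, because the $F_n$ are bounded. Summing the series gives
$$|f(\zeta)|\le Ce^{y^2/(2\tau)}\qquad\text{for }|\zeta|=e^{ky}. \tag{11}$$
Cauchy's estimate for $F$, at $y=nk\tau/p$, gives $|F_n|\le Ce^{-\tau k^2n^2/(2p)}$. Thus $\tau$ may be replaced by $t+\tau/p$. The iterates increase to $p$, so (11) holds for every $\tau\in(0,p)$.

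By Jensen's formula, $f$ has $O(Y)$ zeros in $|\zeta|\le e^{kY}$ as $Y\to\infty$.

**Step 3: a change of sign.** For real $y$, put $g(y)=f(e^{ky})$ and $G(y)=F(e^{ky})$. Since $P_te^{nky}=p^{n^2}e^{nky}$, termwise integration gives
$$G=P_tg .$$
Moreover, $g(y)=1-e^{ky}+O(e^{2ky})$ as $y\to-\infty$.

Suppose that $g\ge0$ on $\mathbb R$. Then $g=(P_tg)^{1/p}$, and so $g(y)\ge e^{-\alpha y^2-\beta}$ for some $\alpha,\beta>0$. By Jensen's inequality, the same bound then holds with $(\alpha,\beta)$ replaced by
$$\big(\alpha/p,\ (\beta+\alpha t)/p\big).$$
Iteration gives $g\ge1$, which contradicts the expansion at $-\infty$.

Thus $g$ has a real zero of odd order. By Step 1, $p=a/b$ in lowest terms, and $b$ divides that order. Since $p$ is not an integer, $b\ge3$. Every zero of $g$ has order divisible by $b$, so it is a zero of $G$ of order at least $a$.

**Step 4: counting real zeros.** Let $n(Y)$ be the number of distinct zeros of $g$ in $(-\infty,Y]$. For large $Y$ we have $1\le n(Y)\le CY$. We claim that
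$$n(5pY/2)\ge a\,n(Y)\qquad\text{for all large }Y. \tag{12}$$
Since $5p/2\le5a/6<a$, iterating (12) contradicts the linear bound. So it remains to prove (12).

Let $y_1,\dots,y_{n(Y)}$ be the zeros in $(-\infty,Y]$. For large $Y$ they satisfy $|y_i|\le Y$. Since $G$ vanishes to order at least $a$ at each of them,
$$\int_{\mathbb R}g(y)Q(y)e^{-y^2/(2t)}\,dy=0 \tag{13}$$
for every $Q$ in the span of the functions $y^je^{yy_i/t}$ with $0\le j<a$. This span has dimension $J=a\,n(Y)=O(Y)$.

If (12) fails, $g$ has $s<J$ sign changes in $(-\infty,5pY/2]$. The span contains the solution space of a constant-coefficient differential equation of order $s+1$ with real characteristic roots. Choose a non-zero real $Q$ in that space vanishing at the $s$ sign changes. By Rolle's theorem, $Q$ has at most $s$ real zeros counted with multiplicity. After changing its sign if necessary, we therefore have $gQ\ge0$ on $(-\infty,5pY/2]$.

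Fix a unit interval $I_0\subset(-\infty,0)$ on which $g\ge1/2$, and normalize $\int_{I_0}|Q|=1$. By (13),
$$0<c_0\le\int_{5pY/2}^\infty|g(y)Q(y)|e^{-y^2/(2t)}\,dy, \tag{14}$$
where $c_0$ does not depend on $Y$.

We use Nazarov's form of Turán's lemma [15]. Let $Q(y)=\sum_{j=1}^Jc_je^{\nu_jy}$, let $I$ be an interval, and let $A\subset I$ have positive measure. Then
$$\sup_I|Q|\le e^{|I|\max_j|\operatorname{Re}\nu_j|}\Big(\frac{C|I|}{|A|}\Big)^{J-1}\sup_A|Q|,$$
with $C$ absolute. Letting exponents coalesce extends the inequality to our span.

Take $A=\{|Q|\le2\}\cap I_0$, which has measure at least $1/2$. Let $I$ run from the left end of $I_0$ to a point $y\ge5pY/2$. We obtain
$$|Q(y)|\le\exp\Big(\frac{yY}t+O(Y\log y)\Big)\le\exp\Big(\frac{2y^2}{5pt}+O(y\log y)\Big).$$
By (11), the integrand in (14) is at most
$$\exp\Big\{y^2\Big(\frac1{2\tau}-\frac1{2t}+\frac2{5pt}\Big)+O(y\log y)\Big\}.$$
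As $\tau\uparrow p$, the bracket tends to $-1/(10pt)$. So the right side of (14) tends to zero as $Y\to\infty$. This contradiction proves (12), and with it the lemma. ∎

## Appendix B. Proof of the lower bound in Theorem 5.1

Suppose that the bound fails. Then there are $c>2/k^2$ and a sequence of measures in $\mathcal C_B$ with
$$0<\varepsilon=\varepsilon(\lambda)\to0,\qquad \delta=\delta(\lambda)\le e^{-c\ell^2},\qquad \ell=\log(1/\varepsilon).$$
We show that $p$ is an integer.

We suppress the index of the sequence, pass to subsequences freely, and normalize so that $1\le u\le B$. Fix $\eta>0$, depending only on $d$ and $p$, such that (10) applies for $\rho\le\eta$ and gives $|P_tu/u-1|\le1/2$. Step 4 imposes one more smallness condition on $\eta$, again depending only on $d$ and $p$.

**Step 1: the height of the nonlinear region.** Let
$$h=\sup\{h'\ge0:\ |\nabla u|\le\eta|u|\text{ on }T_{h'}\}.$$
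By (2) and Montel's theorem, any sequence of real translates of the functions $u$ has a locally uniformly convergent subsequence. Its limit is a constant in $[1,B]$, since $\varepsilon\to0$. Hence $h\to\infty$.

Choose $k_0<k_1<k_2<k$ with $ck_0^2=2+\gamma$ for some $\gamma>0$. We claim that eventually $h<\bar h:=\ell/k_0$.

Let $\chi$ be smooth, equal to $1$ on $\{|\xi|\le k_2\}$, and compactly supported in $\{|\xi|<k\}$. The symbol $1-pe^{-t|\xi|^2/2}$ does not vanish on its support. Lemma 5.2 therefore gives
$$\|\chi(D)q\|_\infty\le C\varepsilon^2.$$

By an angular partition of unity, write $1-\chi$ as a finite sum of smooth symbols $\chi_j$. Choose them to be supported in $\{|\xi|\ge k_2,\ e_j\cdot\xi\ge\vartheta|\xi|\}$, where the $e_j$ are unit vectors and $k_1/k_2<\vartheta<1$.

If $h\ge\bar h$, then $q$ is holomorphic and bounded by $\eta$ on $T_{\bar h}$. In that case $\chi_j(D)q$ is obtained by applying the multiplier $\chi_j(\xi)e^{-\bar he_j\cdot\xi}$ to $q(\cdot-i\bar he_j)$. Every Schwartz seminorm of this multiplier is $O(e^{-k_1\bar h})$, and hence so is the $L^1$ norm of its kernel. Thus
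$$\varepsilon\le C\varepsilon^2+C\varepsilon^{k_1/k_0},$$
which is impossible for small $\varepsilon$. This proves the claim. Consequently
$$\delta\le e^{-(2+\gamma)h^2}. \tag{15}$$

On $T_h$ we have
$$e^{-\eta h}\le|u|\le Be^{\eta h}. \tag{16}$$
Both $u$ and $\nabla u$ are uniformly continuous on $T_{h+1}$. The maximality of $h$ therefore gives $\sup_{T_h}|q|=\eta$. By the three-lines theorem, we can choose points $z_*$ with
$$|\operatorname{Im}z_*|=h,\qquad |q(z_*)|\to\eta.$$

**Step 2: continuing the equation past height $h$.** Let $\chi_0$ be smooth, supported in the unit ball, and equal to $1$ near $0$. Put $H_0=\chi_0(D)H$. The multiplier $\xi(1-\chi_0(\xi))/|\xi|^2$ has an integrable kernel, and $\nabla H_0$ is band-limited. Lemma 5.2 gives
$$\|\nabla(H-H_0)\|_\infty\le C\delta,\qquad |\nabla H_0(z)|\le C\sqrt\delta\,e^{|\operatorname{Im}z|}. \tag{17}$$

Consider the entire vector field
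$$E=v\nabla u-pu\nabla v+uv\nabla H_0 .$$
On $\mathbb R^d$ it equals $-uv\nabla(H-H_0)$. Hence $\|E\|_\infty\le Ce^{-(2+\gamma)h^2}$.

Fix $0<\theta<\min(1,2t\gamma)$. Interpolating between (16) at height $h$ and (2) at height $2h$ gives
$$\log|u|\le2\theta h^2+O(h)\qquad\text{on }T_{(1+\theta)h+1}.$$
Writing $v$ as a Gaussian integral of $u$ over a plane in $T_h$ gives
$$\log|v|\le\frac{\theta^2h^2}{2t}+O(h)\qquad\text{on }T_{(1+\theta)h+1}.$$
By Cauchy's estimates and (17),
$$\log|E|\le\Big(2\theta+\frac{\theta^2}{2t}\Big)h^2+O(h)\qquad\text{on }T_{(1+\theta)h}.$$
Now interpolate between this bound and the bound on $\mathbb R^d$. For every fixed $R$,
$$\log|E|\le-\frac{\theta}{1+\theta}\Big(\gamma-\frac\theta{2t}\Big)h^2+O_R(h)\qquad\text{on }T_{h+R}. \tag{18}$$
The coefficient of $h^2$ is negative by the choice of $\theta$.

**Step 3: an entire limit.** Put
$$\tilde u(z)=\frac{u(z_*+z)}{u(z_*)},\qquad \tilde v(z)=\frac{v(z_*+z)}{u(z_*)}.$$
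The convex set $T_h-z_*$ contains $\mathbb R^d$, and on it $e^{-\eta|z|}\le|\tilde u(z)|\le e^{\eta|z|}$. Since $\tilde v=P_t\tilde u$, the functions $\tilde v$ are locally uniformly bounded on $\mathbb C^d$. So $\tilde v\to v_\infty$ locally uniformly along a subsequence. By (10), $v_\infty(0)\ne0$.

Where $\tilde v\ne0$,
$$\nabla\tilde u=\tilde u\Big(p\frac{\nabla\tilde v}{\tilde v}-\nabla H_0(z_*+\cdot)\Big)+\frac{E(z_*+\cdot)}{u(z_*)^2\,\tilde v}.$$
By (15)–(18), both $\nabla H_0(z_*+\cdot)$ and $E(z_*+\cdot)/u(z_*)^2$ tend to zero locally uniformly.

Gronwall's inequality along paths from $0$ now shows that the functions $\tilde u$ are locally uniformly bounded on the connected open set $\{v_\infty\ne0\}$. Every point of $\mathbb C^d$ is the centre of a complex disc whose boundary lies in that set. The maximum principle, applied to this disc and its nearby translates, gives local bounds everywhere.

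Hence $\tilde u\to u_\infty$ along a subsequence, where $u_\infty$ is entire and
$$v_\infty\nabla u_\infty=p\,u_\infty\nabla v_\infty,\qquad u_\infty(0)=1,\qquad |\nabla u_\infty(0)|=\eta. \tag{19}$$

Let $e=-\lim\operatorname{Im}z_*/h$. Every plane $\mathbb R^d+iy$ with $e\cdot y>0$ eventually lies in $T_h-z_*$. So, on the half-space $\{e\cdot\operatorname{Im}z>0\}$, the function $u_\infty$ has no zero, $|\nabla u_\infty/u_\infty|\le\eta$, and $v_\infty=P_tu_\infty$.

By Liouville's theorem on the complex hyperplanes $e\cdot z=\text{const}$, the field $\nabla u_\infty/u_\infty$ depends only on $e\cdot z$. Since it is a gradient, its component $q_\perp$ orthogonal to $e$ is constant. The relation $v_\infty=P_tu_\infty$ shows that $\nabla v_\infty/v_\infty$ has the same orthogonal component. Then (19) gives $q_\perp=pq_\perp$, so $q_\perp=0$.

Thus $u_\infty$ and $v_\infty$ are non-constant entire functions of the single variable $e\cdot z$. From now on we call them $u$ and $v$, write the variable as $z=x+iy$, and put $q=u'/u$.

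**Step 4: decay in the half-plane.** For a bounded holomorphic function on an upper half-plane, the *spectrum* is the support of its Fourier transform on a horizontal line. By the Paley–Wiener and Phragmén–Lindelöf theorems, for $\beta\ge0$ the spectrum lies in $[\beta,\infty)$ exactly when the function is $O(e^{-\beta y})$ uniformly in $x$.

Let $\rho(y)=\sup_x|q(x+iy)|\le\eta$. By (10) and (19), on the line at height $y>0$,
$$(I-pP_t)q=O(\rho(y)^2).$$
Let $\chi_*$ be a smooth cutoff equal to $1$ on $[-k/4,k/4]$ and supported in $(-k/2,k/2)$. Then $\chi_*(D)q=O(\rho(y)^2)$, while $(1-\chi_*(D))q$ has spectrum in $[k/4,\infty)$. Hence
$$\rho(y)\le C\rho(y)^2+Ce^{-ky/4},$$
with $C=C(d,p)$. We take $\eta$ small enough that $C\eta\le1/2$. Then $\rho(y)=O(e^{-ky/4})$.

It follows that $u$ tends to a non-zero constant as $y\to\infty$, with error $O(e^{-ky/4})$ uniformly in $x$. Divide $u$ and $v$ by this constant. For large $y$ we then have $u=v^p$. The function $\varphi=v-1$ is $O(e^{-ky/4})$ and satisfies
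$$(I-pP_t)\varphi=P_t\big[(1+\varphi)^p-1-p\varphi\big]. \tag{20}$$

**Step 5: periodicity.** On $[0,\infty)$, the symbol of $I-pP_t$ vanishes only at $k$. Suppose that the spectrum of $\varphi$ lies in $[\beta,\infty)$. Then the right side of (20) is $O(e^{-2\beta y})$, so the spectrum of $\varphi$ lies in $\{k\}\cup[2\beta,\infty)$.

Apply this with $\beta=k/4$, $k/2$ and $k$ in turn. A bounded function with spectrum in $\{k\}$ is a multiple of $e^{ikx}$. Therefore
$$\varphi(z)=c_1e^{ikz}+O(e^{-2ky}).$$

The difference $\psi(z)=\varphi(z+2\pi/k)-\varphi(z)$ thus has spectrum in $[2k,\infty)$. If its spectrum lies in $[\beta,\infty)$ with $\beta\ge2k$, subtracting two copies of (20) gives
$$(I-pP_t)\psi=O(e^{-(\beta+k)y}).$$
So its spectrum lies in $[\beta+k,\infty)$. By induction, $\psi=0$.

The entire functions $u$ and $v$ therefore have period $2\pi/k$ and tend to $1$ as $y\to\infty$. We may write
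$$v(z)=f(e^{ikz}),\qquad u(z)=F(e^{ikz}),$$
where $f$ and $F$ are non-constant and entire, $f(0)=F(0)=1$, and $F=f^p$ near $0$. Finally, $v=P_tu$ gives
$$f_n=e^{-tk^2n^2/2}F_n=p^{-n^2}F_n.$$
By Lemma 5.3, $p$ is an integer. ∎
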